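# A Short Convergence Proof for Sequential Regression Imputation, and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Zhu and Raghunathan (2015) states that sequential regression imputation with validly specified models converges to the true conditional distributions. The theorem names no starting value, and its proof shows only that the truth is a fixed point. Here the fixed point is read off from one identity, and convergence is derived from two elementary inequalities. For two variables, the first inequality gives convergence from every nearby start, for any link function and any rate of missingness. The second gives convergence from every start for canonical models, provided each record has probability at least 1/3 of being complete. The theorem cannot be proved for arbitrary starts without some restriction, because it is then false: a 2×2 table shows that 1/3 cannot be lowered. Both arguments extend to more variables, where an example shows that the true parameter can even be unstable.

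**Key Words:** Chained equations; Exponential family; Fisher information; Kullback–Leibler divergence; Missing at random.

## 1 Introduction

### 1.1 Background

Let $Y=(Y_1,\dots,Y_p)$ be observed with missing entries, and write $Y_{[-i]}$ for the variables other than $Y_i$. Sequential regression imputation (van Buuren and Oudshoorn, 1999; Raghunathan et al., 2001) assigns a model $m_i(y_i\mid y_{[-i]},\theta_i)$ to each variable. After an initial filling-in, each iteration carries out two steps for $i=1,\dots,p$.

**Step 1:** Solve the score equation of $m_i$ on the records where $Y_i$ is observed, using the current imputations of the predictors.

**Step 2:** Redraw the missing values of $Y_i$ from the fitted model.

Liu et al. (2014) studied the stationary distribution of the Bayesian version of this chain, assuming that it exists and is unique. For valid models they obtained consistency of the combined estimator. Hughes et al. (2014) gave conditions under which the procedure agrees with imputation from a joint model.

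Zhu and Raghunathan (2015), henceforth ZR, let the sample size tend to infinity to obtain a deterministic recursion. Their Theorem 1 asserts that, for two variables, valid models converge to the true conditionals. Their Theorem 3 asserts the same for $p$ variables when no record lacks more than one. (Theorem numbers refer to their manuscript.) Both proofs verify a fixed-point equation and then conclude convergence.

Näf, Scornet and Josse (2024) gave a nonparametric form of the fixed-point property. Zou and Näf (2026) pointed out that ZR's fixed-point reasoning leaves convergence open. They proved convergence for unrestricted conditionals by entropy ascent, under a precompactness assumption. Their update uses exact conditional distributions, so their theorem does not cover parametric fits.

A small example shows that the gap matters. Take two symmetric binary variables that disagree with probability $1/501$. Delete entries completely at random, leaving one record in 29 complete, and initialize by drawing from the observed margins. For a pair of correctly specified logistic models given below, the large-sample estimate of $\Pr(Y_1=1\mid Y_2=0)$ exceeds $2/3$ at every iteration. Its true value is $1/501$.

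**Read as a claim about every starting value, ZR's theorem is therefore false.** I prove it for starts near the truth under explicit regularity conditions. For canonical models I also prove it for all starts, under a bound on the missingness whose constant is sharp. Neither proof uses a joint model, Markov chain theory or any result of ZR.

The tools are classical. Linearization at a fixed point was used for the EM algorithm by Dempster, Laird and Rubin (1977), and by ZR for particular examples. Turning a score equation into a relation between divergences, and then telescoping, follows Csiszár (1975) and Csiszár and Tusnády (1984). I have not seen the resulting convergence criteria or the counterexamples elsewhere.

Section 2 defines the model classes. Section 3 states the bivariate theorem, and Section 4 gives counterexamples. Section 5 treats more variables, and Section 6 discusses limitations. The proofs are in the appendices.

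## 2 Classification of Regression Model Sequences

Each $m_i$ is a strictly positive density with respect to a fixed measure on the range of $Y_i$, as ZR's generalized linear models are. Its parameter ranges over an open Euclidean set $\Theta_i$. The true joint density is $f$, and its full conditionals are $f_i$.

> **Definition 1 (Weakly Incompatible Sequence):** The sequence is weakly incompatible if each model is valid, meaning that $m_i(\cdot\mid\cdot,\theta_i^*)=f_i$ for some $\theta_i^*\in\Theta_i$.

The term is ZR's. Exactly specified models and models with superfluous terms will not need separate treatment.

> **Definition 2 (Canonical Sequence):** The sequence is canonical if each $\Theta_i$ is convex and
> $$m_i(y_i\mid y_{[-i]},\theta_i)=\exp\{\theta_i^\top T_i(y)-B_i(\theta_i,y_{[-i]})+c_i(y)\}.$$

**Example 1 (Standard Regression Models):** Normal regression on any vector $h(y_{[-i]})$, with unknown variance, is canonical with $\theta_i=(\beta/\sigma^2,1/\sigma^2)$. So are logistic, multinomial logit and log-linear Poisson regression, and exponential regression with a linear rate. Probit regression in general is not.

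**Example 2 (A Pair of Binary Models):** Let $Y_1,Y_2\in\{0,1\}$ have uniform margins and $\Pr(Y_1\ne Y_2)=\epsilon$. Fix $\kappa\in(0,1)$ and put $\ell=\operatorname{logit}\epsilon$. Use the same model in both directions:
$$u_\theta=m(1\mid0,\theta)=\operatorname{expit}(\ell+\theta),\qquad v_\theta=m(0\mid1,\theta)=\operatorname{expit}(\ell+\kappa\theta).$$
This pair is canonical, and it is valid with $\theta^*=0$.

It also belongs to ZR's class. With $h(0)=1$ and $h(1)=-\kappa$,
$$\operatorname{logit}m(1\mid x,\theta)=-\frac{1-\kappa}{1+\kappa}\,\ell+\Big(\theta+\frac{2\ell}{1+\kappa}\Big)h(x),$$
and the known intercept can be absorbed into the link. Moreover, a positive two-state kernel is reversible. Hence for every $\theta$ the two models are exactly the conditionals of an exchangeable joint law.

## 3 Bivariate Missing Data

In this section $p=2$. Sums over $j\ne i$ run over $\{1,\dots,p\}\setminus\{i\}$ and so have one term. They are written as sums for reuse in Section 5.

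Let $R=0$ for a complete record and $R=i$ when $Y_i$ alone is missing; no other pattern occurs. Put $g_i=\Pr(R=i\mid Y)$ and $\pi_i=E g_i>0$, where $E$ denotes expectation under the true law. The data are missing at random, so $g_i$ depends only on $Y_{[-i]}$ for $i\ge1$. Define
$$w_i=m_i/f_i,\qquad s_i=\partial\log m_i/\partial\theta_i.$$
Since $m_i$ integrates to one,
$$E[w_i\mid Y_{[-i]}]=1,\qquad E[w_is_i\mid Y_{[-i]}]=0.\tag{1}$$

The records used to fit $m_i$ have subprobability density $q_if$, where $q_i=g_0+\sum_{j\ne i}g_jw_j$. ZR's limiting score, divided by the sample size, is therefore
$$S_i(\theta)=E[q_is_i].\tag{2}$$
The *limiting algorithm* solves $S_i=0$ for $\theta_i$, for each $i$ in turn, with the other parameters at their latest values. As in ZR, these equations are presumed to have roots. Write $\theta^{(t)}$ for the result of $t$ iterations.

By (1) and $g_0+\sum_{j\ne i}g_j=1-g_i$,
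$$S_i(\theta)=E\Big[\Big\{\sum_{j\ne i}g_j(w_j-1)-(1-g_i)(w_i-1)\Big\}s_i\Big].\tag{3}$$
At $\theta^*$ every $w_j$ equals one, so $\theta^*$ is a fixed point. This is all that ZR's proofs of their Theorems 1 and 3 establish.

The regularity conditions are as follows.

1. Each $m_i$ is continuously differentiable in $\theta_i$ and may be differentiated under its integral. The scores have finite second moments under the true density $f$ and the posited densities $w_jf$.
2. The function $g_0$ is positive almost surely, and each Fisher information $I_i=E[s_is_i^\top]$ at $\theta^*$ is nonsingular.
3. Near $\theta^*$, expression (3) is continuously differentiable and may be differentiated under the expectation. If an update equation has several roots, the one nearest $\theta_i^*$ is used.

Condition 1 is a precise form of ZR's two conditions. Condition 3 spells out the smoothness and root selection implicit in their treatment of the update as a function with a Jacobian.

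Condition 2 concerns identifiability. ZR do not state it, but some such condition is needed. For instance, if a 2×2 block of a contingency table contains no complete cases, the association within that block cannot be recovered from the observed data.

For $i\ge1$, define two measures of missingness:
$$a_i=\operatorname{ess\,sup}g_i,\qquad b_i=\operatorname{ess\,sup}\frac{g_i}{g_i+E[g_0\mid Y_{[-i]}]}.$$

**Theorem 1.** *Let $p=2$, and let the sequence be weakly incompatible and satisfy Conditions 1 and 2. Then*
$$m_i(y_i\mid y_{[-i]},\theta_i^{(t)})\longrightarrow f_i(y_i\mid y_{[-i]})\quad\text{for almost every }y\text{ and each }i$$
*in either of the following cases.*

*(a) Condition 3 holds and $\theta^{(0)}$ lies in a sufficiently small neighbourhood of $\theta^*$. In this case $\theta^{(t)}\to\theta^*$ geometrically.*

*(b) The sequence is canonical and $b_1+b_2\le1$. In this case the starting value and the choice of roots are arbitrary.*

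Part 1 of Appendix 1 contains the proof.

When data are missing completely at random, $b_1+b_2\le1$ is equivalent to $\pi_1\pi_2\le\pi_0^2$. Under missingness at random it holds whenever $g_0\ge1/3$. Indeed, (4) below then gives $a_1+a_2\le2/3$, and concavity gives
$$b_1+b_2\le\sum_{i=1}^2\frac{a_i}{a_i+1/3}\le1.$$

**Example 1 (revisited):** Case (b) covers any valid pair of the canonical models listed there, with or without superfluous terms. For all links, the Cauchy–Schwarz inequality applied to (5) below bounds the linearized rate per iteration by $a_1a_2/\{(1-a_1)(1-a_2)\}$. Under complete randomness this equals $\pi_1\pi_2/\{(\pi_0+\pi_1)(\pi_0+\pi_2)\}$. This is the rate that ZR computed from explicit Jacobians for two linear and for two logistic regressions.

ZR take the passage from the sample to (2) for granted. The following standard argument supplies it.

**Proposition 1.** *Let the $n$ records be independent and identically distributed, and assume the following.*

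- *Each imputation is a function of the observed record, the current parameter and a fresh uniform variable. The initial imputations are generated likewise, from any family whose parameter converges in probability.*
- *Each record's score contribution is continuous in the parameter being fitted. As a function of all the parameters, it is almost surely continuous at each point and locally dominated by an integrable variable.*
- *The derivative $\partial S_i/\partial\theta_i$ exists and is nonsingular at each root used by the limiting algorithm.*

*Then, for each $t$, the sample equations have, with probability tending to one, roots $\hat\theta^{(t)}$ such that $\hat\theta^{(t)}\to\theta^{(t)}$ in probability. For canonical sequences this holds for every choice of sample roots.*

See Part 2 of Appendix 1 for the proof. With Theorem 1 and Scheffé's lemma, it shows that the $L^1$ error $E|w_i-1|$ of each fitted model vanishes as $n\to\infty$ and then $t\to\infty$. This applies to each chain separately, so the number of imputations plays no role.

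## 4 Counterexamples for Bivariate Missing Data

**Theorem 2.** *Let data be missing completely at random, with $0<\pi_0<1/3$ and $\pi_1=\pi_2$. Then $\epsilon$ and $\kappa$ in Example 2 can be chosen with the following properties. Conditions 1–3 hold, every update has a unique root, and for some $\tau>0$ the updates map $[\tau,\infty)$ into itself. No start in that half-line converges to $\theta^*=0$.*

*For $\pi_0=1/5$, the choice can be made so that the algorithm also fails when initialized by draws from the observed margins.*

The proof is in Part 3 of Appendix 1. Proposition 1 applies to this example, so the failure also occurs for the sample algorithm as $n\to\infty$ and then $t\to\infty$. Here $b_1+b_2$ decreases to $1$ as $\pi_0$ increases to $1/3$. Thus the constant in Theorem 1(b) cannot be increased.

Estimating an intercept and a variance does not restore the unrestricted statement.

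**Example 3 (Two Least Squares Regressions):** Let $Y_1,Y_2$ be independent standard normal variables, missing completely at random with $\pi_1=\pi_2=10^4\pi_0$. In each direction fit $N(\beta_0+\beta h(x),\sigma^2)$, where
$$h(x)=\begin{cases}\operatorname{sign}(x),&|x|\le10,\\ \operatorname{sign}(x)/100,&|x|>10.\end{cases}$$
The true slope is zero. Appendix 2 shows that the algorithm never leaves the set $\{\beta_0=0,\ \beta\ge20,\ \sigma\le1\}$.

## 5 Multivariate Missing Data

### 5.1 Single variable missingness

Now let $p\ge2$, with at most one entry missing from each record. The notation, equations (1)–(3) and Proposition 1 carry over unchanged.

**Theorem 3.** *Let the sequence be weakly incompatible and satisfy Conditions 1 and 2.*

*(a) If Condition 3 holds and $\sum_i a_i\le1$, the conclusion of Theorem 1(a) holds from all starts sufficiently near $\theta^*$.*

*(b) If the sequence is canonical and $\sum_i b_i\le1$, the conclusion of Theorem 1(b) holds from every start.*

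The proof in Part 1 of Appendix 1 covers this theorem too. Under complete randomness, $\sum_i a_i\le1$ always holds, and $\sum_i b_i\le1$ holds if $\pi_0\ge1/2$.

The restriction on $\sum_i a_i$ is automatic for two variables. It cannot be dropped for three.

**Example 4 (An Unstable True Parameter):** Let $Y$ be uniform on $\{-1,1\}^3$, and put $z=y_1y_2y_3$. With indices taken modulo 3, the sets $A_i=\{y_{i+1}=1,\ y_{i+2}=-1\}$ are disjoint. Let
$$g_i=0.9\cdot\mathbf 1_{A_i},\qquad h_i=1+2\cdot\mathbf 1_{A_i},\qquad m_i=\tfrac12\{1+z\tanh(\theta_ih_i)\}.$$
These are valid logistic models with $\theta^*=0$. The data are missing at random, $g_0\ge0.1$, and Conditions 1–3 hold.

Appendix 2 shows that from any start with positive coordinates, however small, every coordinate eventually stays above $1/3$. Thus ZR's Theorem 3 fails even locally.

## 6 Discussion

Validity makes the true conditionals a fixed point. For two variables that point always attracts nearby starts. For canonical models it attracts every start when complete cases are sufficiently common. Otherwise even a customary initialization can lead to a wrong answer.

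This contrasts with the nonparametric algorithm, for which Zou and Näf (2026) prove that there is at most one fixed point. A parametric fit depends on the distribution of its predictors, and the imputations change that distribution.

The results have three limitations. No global claim is made for noncanonical links. The limits are taken in ZR's order, with sample size first, so nothing is asserted about the stationary law at fixed $n$. Finally, ZR's separate results on misspecified, possibly compatible models are not addressed.

## Appendix 1

### Part 1: Proof of Theorems 1 and 3

Suppose first that $p=2$. Since $f_1>0$, an event concerning $Y_1$ and an event concerning $Y_2$ occur together with positive probability whenever each has positive probability. As $g_1$ depends only on $Y_2$ and $g_2$ only on $Y_1$,
$$a_1+a_2=\operatorname{ess\,sup}(g_1+g_2)=1-\operatorname{ess\,inf}g_0\le1.\tag{4}$$
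It therefore suffices to prove Theorem 3.

**Proof of (a).** Evaluate all scores at $\theta^*$. For a perturbation $\delta_i$ of $\theta_i^*$, put $U_i=\delta_i^\top s_i$ and use the Fisher norm $\|\delta_i\|^2=EU_i^2$.

By (3), $\partial S_i/\partial\theta_i=-E[(1-g_i)s_is_i^\top]$ at $\theta^*$. This matrix is invertible by Condition 2. By the implicit function theorem, the update is locally a continuously differentiable map $\theta_i=M_i(\theta_{[-i]})$ with $M_i(\theta^*_{[-i]})=\theta_i^*$.

Suppose its derivative at that point sends $(\delta_j)_{j\ne i}$ to $\delta_i\ne0$. Differentiating (3) and multiplying by $\delta_i^\top$ gives
$$E[(1-g_i)U_i^2]=\sum_{j\ne i}E[g_jU_iU_j].\tag{5}$$
Now use $2U_iU_j\le U_i^2+U_j^2$ and $\sum_{j\ne i}g_j<1-g_i$. Together with $\sum_{j\ne i}a_j\le1-a_i$, they give
$$(1-a_i)\|\delta_i\|^2\le E[(1-g_i)U_i^2]<\sum_{j\ne i}E[g_jU_j^2]\le(1-a_i)\max_{j\ne i}\|\delta_j\|^2.$$
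The spaces are finite-dimensional, so each derivative has operator norm below one. By continuity, these norms are at most some $\lambda<1$ on a ball $\max_j\|\theta_j-\theta_j^*\|\le\rho$. By the mean value inequality, updates stay in this ball and each iteration multiplies the largest error by at most $\lambda$. ∎

**Proof of (b).** Define the nonnegative quantities
$$k_i=E[w_i\log w_i\mid Y_{[-i]}],\qquad D_i=E[g_ik_i],\qquad H_i=E[g_0(w_i-1-\log w_i)].$$
The initial $D_j$ are finite by Condition 1, because concavity of $\log m_j$ gives $\log w_j\le(\theta_j-\theta_j^*)^\top s_j(\theta_j^*)$.

Consider an update of $\theta_i$. In a canonical model $s_i=T_i-E[w_iT_i\mid Y_{[-i]}]$, so $(\theta_i-\theta_i^*)^\top s_i=\log w_i-k_i$. The new parameter therefore satisfies
$$E[q_i(\log w_i-k_i)]=0.$$
The inequality $\log x\le x-1$ gives $w_j\log w_i\le w_j\log w_j-w_j+w_i$. Since also $q_ik_i\ge g_0k_i$, we have pointwise
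$$q_i(\log w_i-k_i)+g_0k_i+g_0(w_i-1-\log w_i)\le(1-g_i)(w_i-1)+\sum_{j\ne i}g_j(w_j\log w_j-w_j+1).$$
Taking expectations and using (1) yields $E[g_0k_i]+H_i\le\sum_{j\ne i}D_j$. The definition of $b_i$ gives $(1-b_i)D_i\le b_iE[g_0k_i]$. Hence
$$(1-b_i)D_i+b_iH_i\le b_i\sum_{j\ne i}D_j.\tag{6}$$
Here $0<b_i<1$, because all $\pi_j>0$ and $\sum_jb_j\le1$. Thus every $D_i$ remains finite.

Add (6) over successive updates. Each newly computed $D_j$ appears on the left with coefficient $1-b_j$. Before it is replaced, it appears on the right with total coefficient at most $\sum_{i\ne j}b_i\le1-b_j$. Cancelling these terms leaves
$$\sum_{t\ge1}\sum_i b_iH_i^{(t)}\le\sum_jD_j^{(0)}<\infty.$$
As $g_0>0$, the series $\sum_t(w_i^{(t)}-1-\log w_i^{(t)})$ is finite almost surely. Hence $w_i^{(t)}\to1$ almost surely, as claimed. ∎

### Part 2: Proof of Proposition 1

We use the following uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4). Suppose independent, identically distributed random functions on a compact set are almost surely continuous at each point and have an integrable envelope. Then their mean is continuous, and their averages converge to it uniformly in probability.

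Argue by induction over the updates. Let $\bar\theta_i$ be the next limiting root and $J$ its Jacobian, and hold the other arguments of $S_i$ at their limiting values. On every sufficiently small closed ball $K$ about $\bar\theta_i$, the map $\vartheta\mapsto\vartheta-J^{-1}S_i(\vartheta)$ takes values in the concentric ball of half the radius.

The sample score, as a function of all the parameters, is an average of independent functions of the records and their uniform variables. Insert the earlier estimates. By the uniform law and the induction hypothesis, the result converges to $S_i$ uniformly on $K$ in probability.

With probability tending to one, the sample version of the map therefore sends $K$ continuously into its interior. Brouwer's theorem gives a root in $K$, and no root lies on its boundary. For a canonical model the roots maximize a concave function and so form a convex set. In that case all roots lie in $K$. As $K$ can be taken arbitrarily small, the induction is complete. ∎

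### Part 3: Proof of Theorem 2

Put $r=\pi_1/\pi_0>1$. Suppose the current imputation assigns 1 with probability $u$ when the other variable is 0, and assigns 0 with probability $v$ when the other variable is 1. In units of $\pi_0/2$, the data for the next regression have these masses:

| Predictor | Total mass | Mass where the response differs |
|---|---|---|
| 0 | $1+r(1-u+v)$ | $\epsilon+rv$ |
| 1 | $1+r(1+u-v)$ | $\epsilon+ru$ |

The limiting score is consequently a positive multiple of
$$F(\theta;u,v)=(1+\kappa)\epsilon+r(v+\kappa u)-u_\theta\{1+r(1-u+v)\}-\kappa v_\theta\{1+r(1+u-v)\}.$$
This has a strictly negative derivative in $\theta$, is positive at $-\infty$, and is negative at $+\infty$. Its root is therefore unique. Conditions 1–3 follow because the sample space is finite and all cells have positive probability. Moreover,
$$\partial_uF=r(\kappa+u_\theta-\kappa v_\theta)>0,\qquad\partial_vF=r(1-u_\theta+\kappa v_\theta)>0.$$
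Since $u_\theta$ and $v_\theta$ increase with $\theta$, the half-line $[\tau,\infty)$ is invariant whenever $F(\tau;u_\tau,v_\tau)>0$.

Choose $\alpha,\kappa\in(0,1)$ with $r(\alpha+\kappa-1)>1$, and define $\tau$ by $u_\tau=\alpha$. As $\epsilon\to0$, we have $\tau\to\infty$ and
$$\operatorname{logit}v_\tau=(1-\kappa)\ell+\kappa\operatorname{logit}\alpha\to-\infty.$$
It follows that
$$F(\tau;u_\tau,v_\tau)\to\alpha\{r(\alpha+\kappa-1)-1\}>0.$$
Any sufficiently small $\epsilon$ proves the first assertion.

Drawing from the observed margins corresponds to $u=v=1/2$, and
$$F(\tau;\tfrac12,\tfrac12)\to r(1+\kappa)/2-\alpha(1+r).$$
When $\pi_0=1/5$ we have $r=2$. The choice $\kappa=0.9$, $\alpha=0.62$ makes both limits positive. For small $\epsilon$, the first update then enters the invariant half-line. ∎

## Appendix 2

### Examples

**Example 2 (the numerical case in Section 1):** Take $r=14$, $\kappa=2/3$, $\epsilon=1/501$ and $\tau=\log1000$. Then $(u_\tau,v_\tau)=(2/3,1/6)$, and
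$$F(\tau;\tfrac12,\tfrac12)=\tfrac53\epsilon>0,\qquad F(\tau;\tfrac23,\tfrac16)=\tfrac79+\tfrac53\epsilon>0.$$
From the marginal start, every fitted parameter thus exceeds $\tau$, and every fitted $u_\theta$ exceeds $2/3$.

**Example 3:** Suppose the current parameters have $\beta_0=0$, $\beta\ge20$ and $\sigma\le1$. For an observed response $V$, the imputed predictor is $W=\beta h(V)+\sigma Z$, where $V,Z$ are independent standard normal variables.

The pooled data are symmetric under a joint change of sign, so the next intercept is zero. The next residual variance is positive and at most $\operatorname{Var}V=1$. With $r=10^4$, the next slope is
$$\beta'=\frac{rE[Vh(W)]}{E[h(V)^2]+rE[h(W)^2]}.$$
On the event $\{|V|\le10,\ |Z|<10\}$ we have $h(W)=\operatorname{sign}(V)/100$ almost surely. Its complement has probability $\eta\le4e^{-50}<10^{-20}$. Using $|h|\le1$, $E|V|>0.79$ and the Cauchy–Schwarz inequality,
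$$\beta'\ge\frac{10^4(0.0079-2\sqrt\eta)}{2+10^4\eta}>39.$$
The stated set is therefore invariant.

**Example 4:** Here $s_i=h_i\{z-\tanh(\theta_ih_i)\}$ and
$$q_i=1-g_i+0.9\sum_{j\ne i}\mathbf 1_{A_j}\,z\tanh3\theta_j.$$
Each $A_j$ has probability $1/4$, and $z$ has mean zero on it and on its complement. The equation $E[q_is_i]=0$ becomes
$$10\tanh\theta_i+\tanh3\theta_i=3\sum_{j\ne i}\tanh3\theta_j.$$
The left side increases from $-11$ to $11$, so there is a unique root.

Suppose all current coordinates are at least $\eta\in(0,1/3]$. The root is then positive, and concavity of $\tanh$ on $[0,\infty)$ gives
$$13\theta_i\ge6\tanh3\eta\ge18\eta\tanh1>13.7\eta.$$
After a full iteration, all coordinates exceed $1.05\eta$. From any positive start they therefore exceed $1/3$ after finitely many iterations, and they remain above it.
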